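\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bbm,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}[theorem]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dis}{\mathrm{dis}}
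\newcommand{\mis}{\mathrm{mis}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal and Noise-Tolerant Private Algorithms\\ for Learning Large-Margin Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, how many samples are needed to learn a large-margin halfspace with differential privacy. For margin $\gamma$, error $\alpha$ and failure probability $\beta$, the answer under pure $\eps$-differential privacy is $\Theta\big((\gamma^{-2}\ln(1/\alpha)+\ln(1/\beta))/\alpha\eps\big)$. Neither approximate privacy nor improper learning reduces the first term. We also give a polynomial-time $(\eps,\delta)$-private learner, which attains this bound whenever $\beta$, $\gamma$ and $\delta$ are at least a fixed power of $\alpha$. Both of our algorithms tolerate Massart noise of any rate below $1/2$, whereas the previous noise-tolerant private learner allowed random noise of rate $O(\alpha\gamma)$.
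\end{abstract}

\section{Introduction}

Classifiers are often trained on records that belong to individuals, and a published classifier can expose the records that it was trained on. \emph{Differential privacy (DP)}~\citep{DMNS06} prevents this by limiting the effect of any one record on the learner's output. The protection is paid for in data, and since the work of~\citet{KLNRS08} a main goal of private learning has been to find out how much more data is needed.

We answer this question for \emph{large-margin halfspaces}. Here each example $\x$ lies in the unit ball of $\R^d$, its correct label is $\mathrm{sign}(\ip{\w^*}{\x})$ for an unknown unit vector $\w^*$, and $|\ip{\w^*}{\x}|\ge\gamma$. The learner must reach error $\alpha$ with probability $1-\beta$. Without privacy, the Perceptron algorithm and an online-to-batch conversion~\citep{Lit89} do so with $O((\gamma^{-2}+\ln(1/\beta))/\alpha)$ samples, whatever the dimension.

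\citet{NUZ20} showed that private learners can also avoid any dependence on $d$. They gave an efficient $(\eps,\delta)$-DP learner and an inefficient $(\eps,0)$-DP learner, each using $1/\alpha\eps\gamma^2$ samples times a factor polylogarithmic in all the parameters. They also proved that $\Omega(1/\eps\gamma^2)$ samples are necessary for $(\eps,0)$-DP learners that output a halfspace. Later algorithms~\citep{BCS20,BMS22,WZW25} have other advantages, but leave a polylogarithmic gap. They also allow little label noise if they are to be efficient: their guarantees give error $\alpha$ when an $O(\alpha\gamma)$ fraction of the labels is wrong.

\subsection{Results}

We close the gap between the upper and lower bounds, and we lift the restriction on the noise rate. Our bounds are stated in terms of
\begin{equation}\label{eq:GL}
\Gamma=\frac{\ln(1/\alpha)}{\gamma^2}+\ln\frac1\beta
\qquad\text{and}\qquad
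\Lambda=\sqrt{\frac{\ln(1/\alpha\beta\gamma\delta)}{\ln(1/\alpha)}},
\end{equation}
and are compared with earlier ones in Table~\ref{table:results}. For every $0\le\delta\le\alpha\eps^2$, we show that the dimension-independent sample complexity of $(\eps,\delta)$-DP learning without noise is
\begin{equation}\label{eq:main}
\Theta\left(\frac{\ln(1/\alpha)}{\alpha\eps\gamma^2}+\frac{1}{\alpha\eps}\ln\frac{1}{\beta+\delta}+\frac1\alpha\ln\frac1\beta\right)
\end{equation}
(Corollary~\ref{cor:main}). When $\delta\le\beta$, and in particular under pure DP, this is $\Theta(\Gamma/\alpha\eps)$. So the logarithms of $1/\gamma$, $1/\eps$, $1/\beta$ and $1/\delta$ that multiplied $1/\alpha\eps\gamma^2$ in earlier bounds can all be removed. One factor of $\ln(1/\alpha)$ cannot, even by a learner that outputs an arbitrary classifier. This factor is absent without privacy, so privacy costs more than a constant factor already at $\eps=1$.

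Our algorithms work under \emph{Massart noise}, where the label of each $\x$ is flipped with an unknown probability that may depend on $\x$ and is at most $\eta<1/2$. The first algorithm takes polynomial time, is $(\eps,\delta)$-DP, and finds a halfspace with error $\eta+\alpha$ from
\[
O\left(\left(\frac1{\alpha\eps}+\frac{\eta}{\alpha^2}\right)\Gamma\Lambda\right)
\]
samples. Noise of rate up to $\alpha/\eps$ therefore costs only a constant factor. For constant $\eta$, the bound is the best known for efficient non-private learners, $\tilde O(1/\alpha^2\gamma^2)$, plus the unavoidable $\tilde O(1/\alpha\eps\gamma^2)$. The second algorithm is $(\eps,0)$-DP and takes time exponential in $1/\gamma^2$. It comes within $\alpha$ of the best possible error, using $O(\Gamma/\alpha\eps)$ samples for any fixed $\eta<1/2$.

The factor $\Lambda$ is a constant when $\beta,\gamma,\delta\ge\alpha^{O(1)}$, and then the efficient algorithm matches~\eqref{eq:main}. For example, suppose that we have $n\ge(\eps\gamma^2)^{-1.1}$ noiseless samples, with $n$ large, and set $\beta=1/n$ and $\delta=1/n^2$. The least achievable error is then $\Theta(\ln n/\eps\gamma^2n)$, and we achieve it in polynomial time. We do not know whether polynomial time suffices to match~\eqref{eq:main} for all values of the parameters. We do show that $\Lambda$ cannot be removed by any algorithm whose privacy comes from the usual conversion of concentrated DP.

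\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & Sample Complexity & Efficient & Privacy & Label Noise\\ \hline
\citet{NUZ20} & $\tilde O\big(\frac1{\alpha\eps\gamma^2}\big)$ & yes & $(\eps,\delta)$ & none\\ \hline
\citet{BCS20} & $\tilde O\big(\frac1{\alpha\eps\gamma^2}\big)$ & yes & $(\eps,\delta)$ & random, $\eta=O(\alpha\gamma)$\\ \hline
Theorem~\ref{th:eff} & $O\big((\frac1{\alpha\eps}+\frac\eta{\alpha^2})\Gamma\Lambda\big)$ & yes & $(\eps,\delta)$ & Massart, $\eta\le\frac12-\alpha$\\ \hline\hline
\citet{NUZ20} & $\tilde O\big(\frac1{\alpha\eps\gamma^2}\big)$ & no & $(\eps,0)$ & none\\ \hline
Theorem~\ref{th:pure} & $O\big(\frac{\Gamma}{\alpha\min\{\eps,1-2\eta\}}\big)$ & no & $(\eps,0)$ & Massart, $\eta<\frac12$\\ \hline\hline
\citet{NUZ20} & $\Omega\big(\frac1{\eps\gamma^2}\big)$, proper learners & -- & $(\eps,0)$ & none\\ \hline
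Theorem~\ref{th:lb} & $\Omega\big(\frac{\Gamma}{\alpha\eps}\big)$, all learners & -- & $(\eps,\delta)$ & none\\ \hline
\end{tabular}
\caption{Earlier bounds and ours, with $\Gamma$ and $\Lambda$ as in~\eqref{eq:GL}. Only $\tilde O$ hides logarithmic factors. The last row assumes $0\le\delta\le\min\{\beta,\alpha\eps^2\}$.}
\label{table:results}
\end{table}

Neither algorithm reduces the dimension. The efficient one runs a reweighted Perceptron with Gaussian noise, reusing the same examples in every round. Its updates are not the gradients of one convex loss, and their non-private analysis relies on fresh label noise in each round. We instead condition on the whole sequence of iterates. By privacy, a training example still obeys the Massart condition after this conditioning, with a slightly larger rate. The iterates then behave like a deterministic Perceptron on the population, and we compare them with a separator that moves along with the conditional mean of the Gaussian noise. The pure DP algorithm selects among random Gaussian halfspaces. Its analysis is a short combination of known ideas, which our lower bound shows to be tight.

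For the lower bound we hide about $1/\gamma^2$ positive points, each among about $1/\alpha$ negative ones. An accurate classifier reveals about $\ln(1/\alpha)$ bits on the location of a typical positive point, but only $O(\alpha\gamma^2n)$ of the $n$ examples depend on that location.

\subsection{Related Work}

\citet{BDMN05} gave the first private Perceptron, with sample complexity polynomial in $d$. \citet{NUZ20}, whose theorems we improve, removed the dimension by a random projection. \citet{BCS20} recovered their efficient bound by boosting, and added tolerance to random noise of rate $O(\alpha\gamma)$. \citet{BMS22} proved margin bounds for data that need not be separable. On separable data their pure DP learner has error $O\big(\frac{\ln(n/\beta)\ln(1/\beta\gamma)}{\eps\gamma^2n}+\frac{\ln^2(n/\beta)}{\gamma^2n}\big)$. \citet{WZW25} gave an efficient learner that does not need to know $\gamma$, and that has error $\tilde O(1/\eps\gamma^2n+\nu/\gamma)$ when a $\nu$ fraction of the sample consists of arbitrary outliers. We do not treat unknown margins or arbitrary outliers. Private halfspace learning has also been studied with adversarial robustness~\citep{GKMN21}, online~\citep{BF26}, and agnostically under Gaussian and log-concave marginals~\citep{RSS26}.

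\citet{DGT19} showed that halfspaces can be learned efficiently to error $\eta+\alpha$ under Massart noise. This is the usual target for efficient algorithms, because of statistical query lower bounds against doing better~\citep{NT22}. With a margin, \citet{CKST24} and \citet{DZ24} reached it with $\tilde O(1/\alpha^2\gamma^2)$ samples. None of these algorithms is private. Our update direction is that of the Perspectron of~\citet{CKST24}, with an inflated noise rate, and Lemma~\ref{lem:progress} adapts their key inequality.

\citet{JLNRSS20} introduced conditioning on the transcript as a way to prove that private algorithms generalize, and Lemma~\ref{lem:posterior} is a variant of their argument. That Gaussian noise harms linear predictions by an amount independent of $d$ was used by~\citet{JT14}, \citet{BCS20} and \citet{SSTT21}. Selecting from a random list of hypotheses is the method of~\citet{BNS19}, and we bound the length of the list by the Gaussian shift used in PAC-Bayesian margin bounds~\citep{LS02}. Our lower bound combines a coupling with group privacy, as in~\citet{ASZ21}. Applied to a shattered set, this standard method gives $\Omega(1/\alpha\eps\gamma^2)$. The additional logarithm comes from using sparse sets, which play a similar role in the non-private lower bounds of~\citet{MN06} for noisy labels.

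\section{Preliminaries}

Throughout, $\alpha,\beta\in(0,1/100]$, $\eps,\gamma\in(0,1]$ and $\eta\in[0,1/2)$. The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants only. Norms are Euclidean, and $t_+=\max\{t,0\}$. Running times count operations on real numbers, including Gaussian draws.

\subsection{Learning Halfspaces}

Let $\mathcal B_2^d$ be the unit ball of $\R^d$, and let $\Z=\mathcal B_2^d\times\{\pm1\}$ be the set of labeled examples $z=(\x,y)$. A vector $\w\in\R^d$ defines the classifier $f_\w(\x)=\mathrm{sign}(\ip\w\x)$, where $\mathrm{sign}(0)=1$. Positive scaling does not change $f_\w$, so we do not normalize our outputs. For a distribution $D$ on $\Z$ and a classifier $h$, we write
\[
\err_D(h)=\Pr_{D}[h(\x)\ne y],\qquad \err_D(\w)=\err_D(f_\w),\qquad \dis_D(\w,\w')=\Pr_D[f_\w(\x)\ne f_{\w'}(\x)].
\]
The number of examples of a sample $S$ that $f_\w$ misclassifies is $\mis_S(\w)$.

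\begin{definition}[Margin and noise rate]
A distribution $D$ on $\Z$ has \emph{margin $\gamma$ and noise rate $\eta$} if there is a unit vector $\w^*$ such that, almost surely,
\[
|\ip{\w^*}{\x}|\ge\gamma\qquad\text{and}\qquad\Pr[y\ne f_{\w^*}(\x)\mid\x]\le\eta .
\]
We write $y^*=f_{\w^*}(\x)$ for the correct label of $\x$.
\end{definition}

Predicting $-y^*$ in place of $y^*$ at a point raises the conditional error there by between $1-2\eta$ and $1$. Hence, for every $\w$,
\begin{equation}\label{eq:excess}
(1-2\eta)\,\dis_D(\w,\w^*)\le\err_D(\w)-\err_D(\w^*)\le\dis_D(\w,\w^*).
\end{equation}

\begin{definition}[$(\alpha,\beta,\gamma)$-PAC learner]
An algorithm $\A$ is an \emph{$(\alpha,\beta,\gamma)$-PAC learner with sample complexity $n$} if $\Pr_{S\sim D^n,\A}[\err_D(\A(S))\le\alpha]\ge1-\beta$ for every $D$ with margin $\gamma$ and noise rate $0$. Its output may be any classifier. It is \emph{proper} if it always outputs a halfspace.
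\end{definition}

\subsection{Differential Privacy}

Two samples in $\Z^n$ are \emph{neighbors} if one is obtained from the other by replacing an example. Privacy must hold for all samples, with or without a margin.

\begin{definition}[\citealp{DMNS06,BS16}]
An algorithm $\A$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\A(S)\in O]\le e^\eps\Pr[\A(S')\in O]+\delta$ for all neighbors $S,S'$ and all events $O$. It is \emph{$\rho$-zCDP} (zero-concentrated DP) if, for all neighbors and all $q>1$, the R\'enyi divergence of order $q$ between $\A(S)$ and $\A(S')$ is at most $\rho q$.
\end{definition}

Both notions are preserved by post-processing. If $S$ and $S'$ differ in at most $m$ examples, then iterating the first definition gives \emph{group privacy}:
\begin{equation}\label{eq:group}
\Pr[\A(S)\in O]\le e^{\eps m}\big(\Pr[\A(S')\in O]+\delta/\eps\big).
\end{equation}

\begin{lemma}[\citealp{BS16}]\label{lem:zcdp}
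Suppose that an algorithm releases $T$ adaptively chosen vector-valued functions of the sample, each with independent noise $\mathcal N(0,s^2I)$, and that each function changes by at most $\Delta$ in norm between neighbors. Then it is $(T\Delta^2/2s^2)$-zCDP. Every $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for all $\delta\in(0,1)$, and satisfies the definition of $m^2\rho$-zCDP on samples that differ in at most $m$ examples.
\end{lemma}

Both of our algorithms end with the Exponential Mechanism~\citep{MT07}. Given a list $\w_1,\dots,\w_N$, the mechanism $\mathcal M_\lambda(S;\w_1,\dots,\w_N)$ chooses $j$ with probability proportional to $\exp(-\lambda\,\mis_S(\w_j))$ and returns $\w_j$.

\begin{lemma}[Selection]\label{lem:select}
Fix the list and $\lambda\in(0,1]$. Then $\mathcal M_\lambda$ is $(2\lambda,0)$-DP. Moreover, let $S\sim D^n$, and let $j,k$ be indices such that $G=\err_D(\w_j)-\err_D(\w_k)$ satisfies $G\ge2\lambda\,\dis_D(\w_j,\w_k)$. Then $j$ is chosen with probability at most $e^{-\lambda nG/2}$.
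\end{lemma}
\begin{proof}
Replacing an example changes each weight, and the sum of the weights, by a factor of at most $e^\lambda$. This proves privacy. Given $S$, the probability of choosing $j$ is at most the ratio of the weights of $j$ and $k$. The expectation of this ratio is $(\E e^{-\lambda X})^n$, where $X=\mathbbm 1\{f_{\w_j}(\x)\ne y\}-\mathbbm 1\{f_{\w_k}(\x)\ne y\}$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$,
\[
\E e^{-\lambda X}\le1-\lambda G+\lambda^2\dis_D(\w_j,\w_k)\le1-\lambda G/2\le e^{-\lambda G/2}.\qedhere
\]
\end{proof}

\section{An Efficient Private Algorithm}\label{sec:eff}

In this section $\delta\in(0,1)$ and $\eta+\alpha\le1/2$. The algorithm uses step size $\tau$, total noise level $\sigma$ and $T$ rounds, where
\[
\tau=\frac\alpha{10},\qquad \sigma=\frac1{\sqrt{2\ln(40/\alpha)}},\qquad R=\frac2\gamma+2\sigma\sqrt{\ln(8/\beta)}+1,\qquad T=\left\lceil\frac{9R^2}{\tau^2}\right\rceil .
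\]
Its internal privacy parameters and its inflated noise rate are
\[
\eps_0=\frac1{32}\min\left\{\eps,\frac\alpha\eta\right\},\qquad\delta_0=\min\left\{\delta,\frac\beta{8T}\right\},\qquad\theta=e^{2\eps_0}\eta,
\]
where $\alpha/0=\infty$. Since $e^{4\eps_0}\le1+8\eps_0$, we have
\begin{equation}\label{eq:theta}
\theta\le e^{4\eps_0}\eta\le\eta+\alpha/4\le1/2 .
\end{equation}
The input has $n=n_1+n_2$ examples, with
\[
n_1=\left\lceil\frac{4\tau T\sqrt{\ln(1/\delta_0)}}{\sigma\eps_0}\right\rceil,\qquad n_2=\left\lceil\frac{4\ln(2T/\beta)}{\alpha\eps_0}\right\rceil .
\]

\begin{algorithm}[H]
\caption{$\A_{\alpha,\beta,\eps,\delta,\gamma,\eta}(S)$}\label{alg:eff}
\begin{algorithmic}[1]
\State Let $S_1$ be the first $n_1$ examples of $S$, and let $S_2$ be the other $n_2$.
\State Define the update direction
\[
\g(\w;(\x,y))=\big(\mathbbm 1\{f_\w(\x)\ne y\}-\theta\big)\cdot\frac{f_\w(\x)\,\x}{1+|\ip\w\x|}.
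\]
\State Set $\w_1\gets\mathbf 0$.
\For{$t=1$ to $T$}
\State Draw $\bxi_t\sim\mathcal N(0,I_d)$ and set $\displaystyle\w_{t+1}\gets\w_t-\frac{\tau}{n_1}\sum_{z\in S_1}\g(\w_t;z)+\frac{\sigma}{\sqrt T}\,\bxi_t$.
\EndFor
\State \Return $\mathcal M_{\eps_0}(S_2;\w_1,\dots,\w_T)$.
\end{algorithmic}
\end{algorithm}

We call $W=(\w_1,\dots,\w_{T+1})$ the \emph{transcript}. Its privacy is needed in the proof of accuracy, so we record it first.

\begin{lemma}\label{lem:transcript}
The transcript is $(\eps_0,\delta_0)$-DP as a function of $S_1$.
\end{lemma}
\begin{proof}
We always have $\|\g\|\le1$. Lemma~\ref{lem:zcdp}, with $\Delta=2\tau/n_1$ and $s=\sigma/\sqrt T$, shows that $W$ is $\rho$-zCDP for $\rho=2\tau^2T^2/(n_1\sigma)^2\le\eps_0^2/(8\ln(1/\delta_0))$. Finally, $\rho+2\sqrt{\rho\ln(1/\delta_0)}\le\eps_0/8+\eps_0/\sqrt2\le\eps_0$.
\end{proof}

The next lemma says that, given a private output, a random training example is distributed almost as a mild reweighting of $D$. Its proof is in Appendix~\ref{app:posterior}.

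\begin{lemma}\label{lem:posterior}
Let $W$ be the output of an $(\eps_0,\delta_0)$-DP algorithm on $(z_1,\dots,z_n)\sim D^n$. There is a measurable function $r$ with values in $[e^{-\eps_0},e^{\eps_0}]$ such that, for every measurable $\phi$ with values in $\mathcal B_2^d$,
\[
\E_W\left\|\,\E\Big[\frac1n\sum_{i=1}^n\phi(W,z_i)\,\Big|\,W\Big]-\E_{z\sim D}\big[r(W,z)\,\phi(W,z)\big]\right\|\le2\delta_0 .
\]
\end{lemma}

We now show that the update makes progress under any such reweighting. Progress is measured towards a vector $\bu$ with small hinge loss on the \emph{correct} labels,
\[
H(\bu)=\E_{D}\big[(1-y^*\ip\bu\x)_+\big].
\]

\begin{lemma}\label{lem:progress}
Let $D$ have margin $\gamma$ and noise rate $\eta$, and let $r:\Z\to[e^{-\eps_0},e^{\eps_0}]$ be measurable. If $\err_D(\w)>\eta+\alpha/2$, then for every $\bu\in\R^d$,
\[
\big\langle\E_{z\sim D}[r(z)\,\g(\w;z)],\ \w-\bu\big\rangle\ge\frac\alpha5-2H(\bu).
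\]
\end{lemma}
\begin{proof}
For an example $z=(\x,y)$, let $a=\mathbbm 1\{f_\w(\x)\ne y\}$ and $b=\mathbbm 1\{y\ne y^*\}$. Define also
\[
s=|\ip\w\x|,\qquad\chi=f_\w(\x)\,y^*,\qquad V=y^*\ip\bu\x,\qquad V'=\max\{V,1\},\qquad c=\frac{V'+\chi}{1+s}.
\]
These five quantities do not depend on $y$, and $c\ge0$. Since $|a-\theta|\le1$ and $V'-V=(1-V)_+$,
\begin{align*}
\ip{\g(\w;z)}{\w-\bu}=(a-\theta)\frac{s-\chi V}{1+s}
&\ge(a-\theta)\frac{s-\chi V'}{1+s}-(1-V)_+\\
&=(a-\theta)-\chi(a-\theta)\,c-(1-V)_+ .
\end{align*}
If $\chi=1$, then $a=b$ and $-\chi(a-\theta)=\theta-b$. If $\chi=-1$, then $a=1-b$ and $-\chi(a-\theta)=1-\theta-b\ge\theta-b$, by~\eqref{eq:theta}. In both cases,
\[
\ip{\g(\w;z)}{\w-\bu}\ge(a-\theta)+(\theta-b)\,c-(1-V)_+ .
\]
We multiply by $r(z)$ and take the expectation of each term. For the first, \eqref{eq:theta} gives
\[
\E[r\,(a-\theta)]\ge e^{-\eps_0}\err_D(\w)-e^{\eps_0}\theta=e^{-\eps_0}\big(\err_D(\w)-e^{4\eps_0}\eta\big)\ge e^{-1/32}\cdot\frac\alpha4\ge\frac\alpha5 .
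\]
The second has nonnegative expectation, because $\E[r\,(\theta-b)\mid\x]\ge e^{-\eps_0}\theta-e^{\eps_0}\eta=0$. For the third, $\E[r\,(1-V)_+]\le2H(\bu)$.
\end{proof}

We can now prove the two guarantees of the algorithm.

\begin{theorem}[Sample complexity]\label{th:eff}
Algorithm~\ref{alg:eff} uses
\[
n=O\left(\left(\frac1{\alpha\eps}+\frac\eta{\alpha^2}\right)\left(\frac{\ln(1/\alpha)}{\gamma^2}+\ln\frac1\beta\right)\sqrt{\frac{\ln(1/\alpha\beta\gamma\delta)}{\ln(1/\alpha)}}\right)
\]
samples and $O(nd\,\Gamma/\alpha^2)$ time. For every $D$ with margin $\gamma$ and noise rate $\eta$, its output on $S\sim D^n$ has error at most $\eta+\alpha$ with probability at least $1-\beta$. In particular, for $\eta=0$ it is a proper $(\alpha,\beta,\gamma)$-PAC learner.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:eff}]
Since $\sigma^2=\Theta(1/\ln(1/\alpha))$, we have $R^2=O(\sigma^2\Gamma)$ and $T=O(\sigma^2\Gamma/\alpha^2)$. It follows that $\ln(1/\delta_0)=O(\ln(1/\alpha\beta\gamma\delta))$ and $\ln(2T/\beta)=O(\Gamma)$. Thus $n_1=O(\Gamma\Lambda/\alpha\eps_0)$ and $n_2=O(\Gamma/\alpha\eps_0)$, which gives the bound on $n$. The running time is $O(Tnd)$.

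We turn to accuracy. Let $r$ be the function that Lemma~\ref{lem:posterior} provides for the transcript, and define three functions of $W$:
\[
\bar\bxi_t=\E[\bxi_t\mid W],\qquad
\bar\g_t=\E\Big[\frac1{n_1}\sum_{z\in S_1}\g(\w_t;z)\,\Big|\,W\Big],\qquad
\tilde\g_t=\E_{z\sim D}\big[r(W,z)\,\g(\w_t;z)\big].
\]
The iterates are part of $W$. Taking the conditional expectation of the update rule therefore gives, almost surely,
\begin{equation}\label{eq:update}
\w_{t+1}=\w_t-\tau\bar\g_t+\frac\sigma{\sqrt T}\,\bar\bxi_t\qquad(1\le t\le T).
\end{equation}
By Lemma~\ref{lem:posterior}, $\sum_t\E\|\bar\g_t-\tilde\g_t\|\le2T\delta_0\le\beta/4$. So by Markov's inequality, with probability at least $1-\beta/4$,
\begin{equation}\label{eq:close}
\sum_{t=1}^T\|\bar\g_t-\tilde\g_t\|\le1 .
\end{equation}

The vectors $\bar\bxi_t$ may have norm growing with $d$. The first claim lets us cancel them by moving the separator.

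\begin{claim}\label{cl:path}
With probability at least $1-\beta/4$ over $W$, there are $\bu_1,\dots,\bu_{T+1}\in\R^d$ such that
\begin{equation}\label{eq:path}
\|\bu_1\|=\frac2\gamma,\qquad\sum_{t=1}^TH(\bu_t)\le\frac{\alpha T}{40},\qquad\sum_{t=1}^T\Big\|\bu_{t+1}-\bu_t-\frac\sigma{\sqrt T}\,\bar\bxi_t\Big\|\le2\sigma\sqrt{\ln(8/\beta)} .
\end{equation}
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:path}]
For $\bzeta=(\bzeta_1,\dots,\bzeta_T)\in\R^{dT}$, let $\bu_t(\bzeta)=\frac2\gamma\w^*+\frac\sigma{\sqrt T}\sum_{j<t}\bzeta_j$. Define
\[
K=\Big\{\bzeta\in\R^{dT}:\ \sum_{t=1}^TH(\bu_t(\bzeta))\le\frac{\alpha T}{40}\Big\}.
\]
This set is not random. It is closed and convex, because $H$ is continuous and convex.

The vector $\bxi=(\bxi_1,\dots,\bxi_T)$ is a standard Gaussian in $\R^{dT}$. Fix $t$ and a point $\x$ with $|\ip{\w^*}\x|\ge\gamma$. Then $y^*\ip{\bu_t(\bxi)}\x\ge2-Y$, where $Y$ is a centered Gaussian of variance at most $\sigma^2$, and
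\[
\E(Y-1)_+\le\E[Y\,\mathbbm 1\{Y>1\}]\le\frac{\sigma}{\sqrt{2\pi}}\,e^{-1/(2\sigma^2)}\le\frac\alpha{80}.
\]
Averaging over $\x$ gives $\E H(\bu_t(\bxi))\le\alpha/80$, so $\Pr[\bxi\in K]\ge1/2$ by Markov's inequality.

The Gaussian concentration inequality of~\citet{Mau91} states that, for a standard Gaussian $\bxi$ and a Borel set $K$ of positive probability,
\[
\E\exp\big(\dist(\bxi,K)^2/4\big)\le1/\Pr[\bxi\in K].
\]
Our $K$ is convex, so the function $\exp(\dist(\cdot,K)^2/4)$ is convex. Jensen's inequality for $\bar\bxi=\E[\bxi\mid W]$ now gives $\E\exp(\dist(\bar\bxi,K)^2/4)\le2$. Hence $\dist(\bar\bxi,K)\le2\sqrt{\ln(8/\beta)}$ with probability at least $1-\beta/4$.

On this event, let $\bzeta$ be the point of $K$ nearest to $\bar\bxi$, and put $\bu_t=\bu_t(\bzeta)$. The first two parts of~\eqref{eq:path} hold by definition. The last sum equals $\frac\sigma{\sqrt T}\sum_t\|\bzeta_t-\bar\bxi_t\|$, which is at most $\sigma\|\bzeta-\bar\bxi\|$ by Cauchy--Schwarz.
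\end{proof}

\begin{claim}\label{cl:good}
If~\eqref{eq:update}, \eqref{eq:close} and~\eqref{eq:path} hold, then $\err_D(\w_t)\le\eta+\alpha/2$ for some $t\le T$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:good}]
Fix $W$, and suppose that $\w_1,\dots,\w_T$ all have larger error. Let $\bv_t=\w_t-\bu_t$. By~\eqref{eq:update}, we have $\bv_{t+1}=\bv_t-\tau\tilde\g_t+\bp_t$, where
\[
\bp_t=\tau(\tilde\g_t-\bar\g_t)-\Big(\bu_{t+1}-\bu_t-\frac\sigma{\sqrt T}\,\bar\bxi_t\Big).
\]
By~\eqref{eq:close} and~\eqref{eq:path}, $\|\bv_1\|+\sum_t\|\bp_t\|\le R$. Apply Lemma~\ref{lem:progress} to $r(W,\cdot)$, $\w_t$ and $\bu_t$. As $\alpha/5=2\tau$ and $\|\tilde\g_t\|^2\le e^{2\eps_0}\le2$, we obtain
\begin{equation}\label{eq:step}
\|\bv_t-\tau\tilde\g_t\|^2\le\|\bv_t\|^2-2\tau\big(2\tau-2H(\bu_t)\big)+2\tau^2=\|\bv_t\|^2-2\tau^2+4\tau H(\bu_t).
\end{equation}
For $1\le t\le T+1$, define
\[
C_t=2\tau^2(t-1)+4\tau\sum_{j=t}^TH(\bu_j)\ge0,\qquad\Phi_t=\sqrt{\|\bv_t\|^2+C_t}.
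\]
Inequality~\eqref{eq:step} says that $\|\bv_t-\tau\tilde\g_t\|^2+C_{t+1}\le\Phi_t^2$. Since $\Phi_{t+1}$ is the norm of $(\bv_{t+1},\sqrt{C_{t+1}})\in\R^{d+1}$, the triangle inequality gives $\Phi_{t+1}\le\Phi_t+\|\bp_t\|$. Moreover, $C_{T+1}=2\tau^2T$, and $C_1\le\tau^2T$ by~\eqref{eq:path}. Therefore
\[
\sqrt2\,\tau\sqrt T\le\Phi_{T+1}\le\Phi_1+\sum_{t=1}^T\|\bp_t\|\le\tau\sqrt T+R .
\]
This is a contradiction, because $\tau\sqrt T\ge3R$ and $3(\sqrt2-1)>1$.
\end{proof}

Thus, with probability at least $1-\beta/2$, some $\w_k$ with $k\le T$ has error at most $\eta+\alpha/2$. Condition on such a transcript, which is independent of $S_2$. If $\err_D(\w_j)>\eta+\alpha$, then $G=\err_D(\w_j)-\err_D(\w_k)>\alpha/2$, and
\[
\dis_D(\w_j,\w_k)\le\err_D(\w_j)+\err_D(\w_k)\le G+2\eta+\alpha\le\Big(3+\frac{4\eta}\alpha\Big)G\le\frac G{2\eps_0}.
\]
By Lemma~\ref{lem:select} and a union bound, the last step returns such a $\w_j$ with probability at most $Te^{-\eps_0n_2\alpha/4}\le\beta/2$. The total failure probability is at most $\beta$.
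\end{proof}

\begin{theorem}[Privacy guarantee]\label{th:effpriv}
Algorithm~\ref{alg:eff} is $(\eps,\delta)$-DP.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{th:effpriv}]
If two neighbors differ in $S_1$, then the output is a post-processing of $W$, which is $(\eps_0,\delta_0)$-DP by Lemma~\ref{lem:transcript}. If they differ in $S_2$, then $W$ has the same law under both, and for each value of $W$ the last step is $(2\eps_0,0)$-DP by Lemma~\ref{lem:select}. We have $2\eps_0\le\eps$ and $\delta_0\le\delta$.
\end{proof}

\section{A Pure Differentially Private Algorithm}\label{sec:pure}

The pure DP learner of~\citet{NUZ20} selects from a net in a randomly projected space. The projection and the net each cost a logarithmic factor. We avoid both steps by drawing the candidates at random in the original space.

\begin{algorithm}[H]
\caption{$\A_{\alpha,\beta,\eps,\gamma,\eta}(S)$}\label{alg:pure}
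\begin{algorithmic}[1]
\State Set $N\gets\big\lceil4(2/\alpha)^{2/\gamma^2}\ln(2/\beta)\big\rceil$ and $\lambda\gets\min\{\eps,1-2\eta\}/6$.
\State Draw $\w_1,\dots,\w_N$ independently from $\mathcal N(0,I_d)$.
\State \Return $\mathcal M_\lambda(S;\w_1,\dots,\w_N)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:gauss}
If $D$ has margin $\gamma$ and any noise rate, then for every $a\in(0,1)$,
\[
\Pr_{\w\sim\mathcal N(0,I_d)}\big[\dis_D(\w,\w^*)\le a\big]\ge\tfrac14\,a^{2/\gamma^2}.
\]
\end{lemma}
\begin{proof}
Let $F$ be the event in question, and let $t=\sqrt{2\ln(1/a)}/\gamma$. Write $P=\mathcal N(0,I_d)$ and $Q=\mathcal N(t\w^*,I_d)$. For almost every $\x$ and for $\w\sim Q$, the variable $y^*\ip\w\x$ is Gaussian with mean at least $t\gamma$ and variance at most $1$. It is nonpositive with probability at most $\frac12e^{-t^2\gamma^2/2}=a/2$. So $Q(F)\ge1/2$ by Markov's inequality. The density $dQ/dP=\exp(t\ip\w{\w^*}-t^2/2)$ has second moment $e^{t^2}$ under $P$. By Cauchy--Schwarz, $1/4\le Q(F)^2\le e^{t^2}P(F)=a^{-2/\gamma^2}P(F)$.
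\end{proof}

\begin{theorem}[Sample complexity]\label{th:pure}
Let $D$ have margin $\gamma$ and noise rate $\eta$, and let
\[
n=\left\lceil\frac{4\ln(2N/\beta)}{\alpha\lambda}\right\rceil=O\left(\frac{1}{\alpha\min\{\eps,1-2\eta\}}\left(\frac{\ln(1/\alpha)}{\gamma^2}+\ln\frac1\beta\right)\right).
\]
On $S\sim D^n$, the output of Algorithm~\ref{alg:pure} has error at most $\err_D(\w^*)+\alpha$ with probability at least $1-\beta$. In particular, for $\eta=0$ it is a proper $(\alpha,\beta,\gamma)$-PAC learner.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{th:pure}]
By Lemma~\ref{lem:gauss} and the choice of $N$, with probability at least $1-\beta/2$ some $\w_k$ satisfies $\dis_D(\w_k,\w^*)\le\alpha/2$. Fix such a list. Suppose that $\w_j$ has excess error $X=\err_D(\w_j)-\err_D(\w^*)>\alpha$, and let $G=\err_D(\w_j)-\err_D(\w_k)$. By~\eqref{eq:excess}, we have $G\ge X-\alpha/2\ge X/2>\alpha/2$, and
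\[
\dis_D(\w_j,\w_k)\le\frac X{1-2\eta}+\frac\alpha2\le\frac{3G}{1-2\eta}\le\frac G{2\lambda}.
\]
By Lemma~\ref{lem:select}, such a $\w_j$ is returned with total probability at most $Ne^{-\lambda n\alpha/4}\le\beta/2$.
\end{proof}

\begin{theorem}[Privacy guarantee]\label{th:purepriv}
Algorithm~\ref{alg:pure} is $(\eps,0)$-DP.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{th:purepriv}]
The list is independent of $S$. For each list the last step is $(2\lambda,0)$-DP by Lemma~\ref{lem:select}, and $2\lambda\le\eps$.
\end{proof}

The running time is $O(Nnd)=(1/\alpha)^{O(1/\gamma^2)}\cdot nd\ln(1/\beta)$.

\section{A Sample Complexity Lower Bound for Pure and Approximate Differential Privacy}\label{sec:lb}

We now show that Theorem~\ref{th:pure} is tight for every fixed $\eta<1/2$. The hard distributions have no noise, and the learner may be improper.

\begin{theorem}\label{th:lb}
Let $\gamma\le1/4$, $k=\lfloor1/(16\gamma^2)\rfloor$, $M=\lceil1/\alpha\rceil$ and $d\ge kM+1$. Let $\A$ be an $(\alpha,\beta,\gamma)$-PAC learner in $\R^d$ with sample complexity $n$.
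\begin{enumerate}
\item[(i)] If $\A$ is $(\eps,\delta)$-DP with $0\le\delta\le\alpha\eps^2$, then
\[
n=\Omega\left(\frac{\ln(1/\alpha)}{\alpha\eps\gamma^2}+\frac1{\alpha\eps}\ln\frac1{\beta+\delta}+\frac1\alpha\ln\frac1\beta\right).
\]
\item[(ii)] If $\A$ is $\rho$-zCDP, then $n=\Omega\big(\sqrt{\ln(1/\alpha)}/(\alpha\gamma^2\sqrt\rho)\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take orthonormal vectors $\be_0$ and $\be_{j,b}$, for $(j,b)\in[k]\times[M]$. For $a\in[M]^k$, define
\[
\x_{j,b}=\frac1{\sqrt2}\Big(\be_{j,b}-\frac{\be_0}{2\sqrt k}\Big),\qquad\w^{(a)}=\frac1{\sqrt2}\Big(\be_0+\frac1{\sqrt k}\sum_{j=1}^k\be_{j,a_j}\Big).
\]
Then $\|\x_{j,b}\|\le1=\|\w^{(a)}\|$. The inner product $\ip{\w^{(a)}}{\x_{j,b}}$ is $1/(4\sqrt k)$ if $b=a_j$, and $-1/(4\sqrt k)$ otherwise. The distribution $D^{(a)}$ picks $j\in[k]$ uniformly. With probability $4\alpha$ it outputs $(\x_{j,a_j},+1)$. Otherwise it outputs $(\x_{j,b},-1)$ for a uniform $b\ne a_j$. This distribution has margin $\gamma$ and noise rate $0$. Each positive example has mass $4\alpha/k$, and each negative example has mass
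\[
\frac{1-4\alpha}{k(M-1)}\in\Big[\frac\alpha{2k},\frac{4\alpha}k\Big].
\]

From $h=\A(S)$, form the set $\{(j,b):h(\x_{j,b})=1\}$. Let $L(S)$ be this set if it has at most $3k$ elements, and the empty set otherwise. By post-processing, $L$ is as private as $\A$.

Draw $a\in[M]^k$ and $J\in[k]$ uniformly and independently. Obtain $a'$ from $a$ by replacing $a_J$ with a fresh uniform element of $[M]$. The distributions $D^{(a)}$ and $D^{(a')}$ differ only at the points $\x_{J,a_J}$ and $\x_{J,a'_J}$, so their total variation distance is at most $8\alpha/k$. Given $(a,J,a')$, draw $S\sim(D^{(a)})^n$ and $S'\sim(D^{(a')})^n$, coupled so that each position differs with probability at most $8\alpha/k$. By Markov's inequality, with probability at least $7/8$ they differ in at most $m=64\alpha n/k$ positions.

\begin{claim}\label{cl:list}
We have $\Pr[(J,a_J)\in L(S)]\ge3/8$ and $\Pr[(J,a_J)\in L(S')]\le3\alpha$.
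\end{claim}

We first deduce the theorem. For (i), condition on $(a,J,S,S')$, and apply~\eqref{eq:group} whenever $S$ and $S'$ differ in at most $m$ positions. Averaging gives
\[
\frac38-\frac18\le e^{\eps m}\Big(3\alpha+\frac\delta\eps\Big)\le4\alpha e^{\eps m},\qquad\text{so}\qquad n\ge\frac k{64\alpha\eps}\ln\frac1{16\alpha}.
\]
Since $k\ge1/(32\gamma^2)$ and $\alpha\le1/100$, this is the first term of (i).

For (ii), use Lemma~\ref{lem:zcdp} with R\'enyi order $2$. By Cauchy--Schwarz, fixed samples that differ in at most $m$ positions satisfy $\Pr[L(S)\in O]\le e^{\rho m^2}\sqrt{\Pr[L(S')\in O]}$. Averaging as before, and using the concavity of the square root, we get $1/4\le e^{\rho m^2}\sqrt{3\alpha}$. Hence $2\rho m^2\ge\ln(1/(48\alpha))$, which proves (ii).

The other two terms of (i) come from a standard two-point argument. Let $D^\pm$ put mass $1-2\alpha$ on $(\be_0,+1)$ and mass $2\alpha$ on $(\be_{1,1},\pm1)$. Both have margin $1/\sqrt2$, and a classifier with error at most $\alpha$ on $D^\pm$ must give $\be_{1,1}$ the label $\pm1$. Couple samples $S^+$ and $S^-$ from the two distributions so that their unlabeled points agree. They coincide with probability $(1-2\alpha)^n\ge e^{-4\alpha n}$, and no output is accurate for both distributions. So $2\beta\ge e^{-4\alpha n}$, which gives the third term. With probability at least $1/2$ they differ in at most $4\alpha n$ positions. Applying~\eqref{eq:group} to the event that $\be_{1,1}$ is labeled $+1$ gives
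\[
\frac12-\beta\le e^{4\alpha\eps n}\Big(\beta+\frac\delta\eps\Big).
\]
Now $\beta\le\sqrt\beta/10$ and $\delta/\eps\le\sqrt{\alpha\delta}\le\sqrt\delta/10$, so $\beta+\delta/\eps\le\sqrt{\beta+\delta}/5$. Therefore $e^{4\alpha\eps n}\ge(\beta+\delta)^{-1/2}$, which gives the second term.

It remains to prove the claim.
\begin{proof}[Proof of Claim~\ref{cl:list}]
A classifier with error at most $\alpha$ on $D^{(a)}$ mislabels at most $k/4$ positive examples and at most $2k$ negative ones. It thus labels at most $3k$ of the points $\x_{j,b}$ positively, and these include at least $3k/4$ of the points $\x_{j,a_j}$. The learner outputs such a classifier with probability at least $1/2$, and $J$ is independent of $(a,S)$. This proves the first inequality.

The pair $(J,a_J)$ is uniform on $[k]\times[M]$ and independent of $a'$. The law of $S'$ given $(a,J,a')$ depends only on $a'$, so $(J,a_J)$ is also independent of $L(S')$. As $|L(S')|\le3k$, the second probability is at most $3/M\le3\alpha$.
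\end{proof}
The theorem follows.
\end{proof}

Part (ii) accounts for the factor $\Lambda$ in Theorem~\ref{th:eff}. An algorithm whose $(\eps,\delta)$-DP guarantee is obtained through Lemma~\ref{lem:zcdp} has $\rho\le\eps^2/(4\ln(1/\delta))$. It therefore needs $\Omega\big(\sqrt{\ln(1/\alpha)\ln(1/\delta)}/\alpha\eps\gamma^2\big)$ samples. For $\eta=0$, constant $\beta$ and $\delta\le\alpha\gamma$, this matches Theorem~\ref{th:eff}.

\begin{corollary}\label{cor:main}
Let $\gamma$ and $d$ be as in Theorem~\ref{th:lb}, and let $0\le\delta\le\alpha\eps^2$. The least sample complexity of an $(\eps,\delta)$-DP $(\alpha,\beta,\gamma)$-PAC learner in $\R^d$ is given by~\eqref{eq:main}, whether or not the learner is required to be proper.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{th:lb}(i). If $\delta\le\beta$, the upper bound follows from Theorems~\ref{th:pure} and~\ref{th:purepriv}. If $\beta<\delta$, it follows from Lemma~\ref{lem:smallbeta} in Appendix~\ref{app:smallbeta}.
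\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Acharya et~al.(2021)]{ASZ21}
J.~Acharya, Z.~Sun, and H.~Zhang. Differentially private Assouad, Fano, and Le Cam. In \emph{ALT}, 2021.

\bibitem[Bassily et~al.(2022)]{BMS22}
R.~Bassily, M.~Mohri, and A.~T. Suresh. Differentially private learning with margin guarantees. In \emph{NeurIPS}, 2022. arXiv:2204.10376.

\bibitem[Beimel et~al.(2019)]{BNS19}
A.~Beimel, K.~Nissim, and U.~Stemmer. Characterizing the sample complexity of pure private learners. \emph{Journal of Machine Learning Research}, 2019.

\bibitem[Blum et~al.(2005)]{BDMN05}
A.~Blum, C.~Dwork, F.~McSherry, and K.~Nissim. Practical privacy: the SuLQ framework. In \emph{PODS}, 2005.

\bibitem[Bun et~al.(2020)]{BCS20}
M.~Bun, M.~L. Carmosino, and J.~Sorrell. Efficient, noise-tolerant, and private learning via boosting. In \emph{COLT}, 2020. arXiv:2002.01100.

\bibitem[Bun and Fang(2026)]{BF26}
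M.~Bun and W.~Fang. Privately learning decision lists and a differentially private Winnow. arXiv:2602.07370, 2026.

\bibitem[Bun and Steinke(2016)]{BS16}
M.~Bun and T.~Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.

\bibitem[Chandrasekaran et~al.(2024)]{CKST24}
G.~Chandrasekaran, V.~Kontonis, K.~Stavropoulos, and K.~Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. In \emph{NeurIPS}, 2024. arXiv:2501.09851.

\bibitem[Diakonikolas et~al.(2019)]{DGT19}
I.~Diakonikolas, T.~Gouleakis, and C.~Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In \emph{NeurIPS}, 2019.

\bibitem[Diakonikolas and Zarifis(2024)]{DZ24}
I.~Diakonikolas and N.~Zarifis. A near-optimal algorithm for learning margin halfspaces with Massart noise. In \emph{NeurIPS}, 2024. arXiv:2501.09691.

\bibitem[Dwork et~al.(2006)]{DMNS06}
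C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[Ghazi et~al.(2021)]{GKMN21}
B.~Ghazi, R.~Kumar, P.~Manurangsi, and T.~Nguyen. Robust and private learning of halfspaces. In \emph{AISTATS}, 2021.

\bibitem[Jain and Thakurta(2014)]{JT14}
P.~Jain and A.~Thakurta. (Near) dimension independent risk bounds for differentially private learning. In \emph{ICML}, 2014.

\bibitem[Jung et~al.(2020)]{JLNRSS20}
C.~Jung, K.~Ligett, S.~Neel, A.~Roth, S.~Sharifi-Malvajerdi, and M.~Shenfeld. A new analysis of differential privacy's generalization guarantees. In \emph{ITCS}, 2020.

\bibitem[Kasiviswanathan et~al.(2008)]{KLNRS08}
S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? In \emph{FOCS}, 2008.

\bibitem[Langford and Shawe-Taylor(2002)]{LS02}
J.~Langford and J.~Shawe-Taylor. PAC-Bayes \& margins. In \emph{NIPS}, 2002.

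\bibitem[Littlestone(1989)]{Lit89}
N.~Littlestone. From on-line to batch learning. In \emph{COLT}, 1989.

\bibitem[Massart and N\'ed\'elec(2006)]{MN06}
P.~Massart and \'E.~N\'ed\'elec. Risk bounds for statistical learning. \emph{Annals of Statistics}, 34(5), 2006.

\bibitem[Maurey(1991)]{Mau91}
B.~Maurey. Some deviation inequalities. \emph{Geometric and Functional Analysis}, 1(2), 1991.

\bibitem[McSherry and Talwar(2007)]{MT07}
F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[Nasser and Tiegel(2022)]{NT22}
R.~Nasser and S.~Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. In \emph{COLT}, 2022.

\bibitem[Nguyen et~al.(2020)]{NUZ20}
H.~L. Nguyen, J.~Ullman, and L.~Zakynthinou. Efficient private algorithms for learning large-margin halfspaces. In \emph{ALT}, 2020. arXiv:1902.09009.

\bibitem[Racca et~al.(2026)]{RSS26}
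G.~Racca, A.~Sanyal, and V.~Singhal. Privacy for free in efficient agnostic halfspace learning. arXiv:2611.05208, 2026.

\bibitem[Song et~al.(2021)]{SSTT21}
S.~Song, T.~Steinke, O.~Thakkar, and A.~Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. In \emph{AISTATS}, 2021.

\bibitem[Wang et~al.(2025)]{WZW25}
E.~Wang, Y.~Zhu, and Y.-X. Wang. Adapting to linear separable subsets with large-margin in differentially private learning. arXiv:2505.24737, 2025.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:posterior}}\label{app:posterior}

Let $\mathcal F$ be the private algorithm, so that $W=\mathcal F(S)$ for $S=(z_1,\dots,z_n)$. Let $I\in[n]$ be uniform and independent of $(S,W)$. Let $P$ be the law of $(W,z_I)$, and let $Q$ be the product of the law of $W$ with $D$.

Form $S'$ by replacing $z_I$ with a fresh draw from $D$. Then $S'\sim D^n$ is independent of $z_I$, so $(\mathcal F(S'),z_I)$ has law $Q$. The samples $S$ and $S'$ are neighbors. Conditioning on $(S,S',I)$ and applying privacy shows that every event $O$ satisfies
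\begin{equation}\label{eq:PQ}
P(O)\le e^{\eps_0}Q(O)+\delta_0\qquad\text{and}\qquad Q(O)\le e^{\eps_0}P(O)+\delta_0 .
\end{equation}
Let $p$ and $q$ be the densities of $P$ and $Q$ with respect to $\mu=P+Q$. Let $r$ be the point of $[e^{-\eps_0},e^{\eps_0}]$ nearest to $p/q$, and set $r=1$ where $q=0$. Then
\[
\int|p-rq|\,d\mu=\int(p-e^{\eps_0}q)_+\,d\mu+e^{-\eps_0}\int(q-e^{\eps_0}p)_+\,d\mu\le2\delta_0,
\]
where we applied~\eqref{eq:PQ} to the events $\{p>e^{\eps_0}q\}$ and $\{q>e^{\eps_0}p\}$.

Given $\phi$, let $\bv(W)$ be the vector inside the norm in the statement of the lemma. Let $\hat\bv=\bv/\|\bv\|$, with $\hat\bv=\mathbf 0$ where $\bv=\mathbf 0$. Since $\hat\bv$ is a function of $W$,
\[
\E\|\bv(W)\|=\E\ip{\hat\bv(W)}{\bv(W)}=\int\ip{\hat\bv}{\phi}\,(p-rq)\,d\mu\le2\delta_0 .
\]
This proves the lemma. \qed

\section{Proof of Sample Complexity: the Case $\beta<\delta$}\label{app:smallbeta}

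\begin{lemma}\label{lem:smallbeta}
For $\delta\in(0,1/100]$, there is a proper $(\eps,\delta)$-DP $(\alpha,\beta,\gamma)$-PAC learner with sample complexity
\[
O\left(\frac{\ln(1/\alpha)}{\alpha\eps\gamma^2}+\frac{\ln(1/\delta)}{\alpha\eps}+\frac{\ln(1/\beta)}\alpha\right).
\]
\end{lemma}
\begin{proof}
Let $\A_0$ be Algorithm~\ref{alg:pure} with $\eta=0$, and with $\alpha/4$ and $\delta/4$ in place of $\alpha$ and $\beta$. It uses $N=\lceil4(8/\alpha)^{2/\gamma^2}\ln(8/\delta)\rceil$ and $\lambda=\eps/6$. We run it on
\[
n=\left\lceil\max\left\{\frac{8\ln(8N/\delta)}{\alpha\lambda},\ \frac{4\ln(2N/\beta)}\alpha\right\}\right\rceil
\]
examples, which is within the stated bound. Call $S$ \emph{separable} if some unit vector $\w$ has $y\ip\w\x\ge\gamma$ for all $(\x,y)\in S$. Say that $\w$ \emph{fits} $S$ if $\mis_S(\w)\le\alpha n/4$. On a separable input, our learner $\A_1$ repeats $\A_0$ with fresh randomness until the output fits. On any other input it runs $\A_0$ once.

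Fix a separable $S$, and apply Lemma~\ref{lem:gauss} to the uniform distribution on $S$. With probability at least $1-\delta/8$, some candidate makes at most $\alpha n/8$ mistakes. In that case a candidate that does not fit is chosen with probability at most $Ne^{-\lambda\alpha n/8}\le\delta/8$. So the output of $\A_0$ fits with probability at least $1-\delta/4$. It follows that $\A_1(S)$ and $\A_0(S)$ are within total variation distance $\delta/4$ on every input. As $\A_0$ is $(\eps,0)$-DP and $(1+e^\eps)\delta/4\le\delta$, the learner $\A_1$ is $(\eps,\delta)$-DP.

Now let $S\sim D^n$, where $D$ has margin $\gamma$ and noise rate $0$. Then $S$ is almost surely separable. By the Chernoff bound, a fixed $\w$ with $\err_D(\w)>\alpha$ fits $S$ with probability at most $e^{-\alpha n/4}$. The candidates are independent of $S$, so $\A_0$ returns a vector that fits and has error above $\alpha$ with probability at most $Ne^{-\alpha n/4}\le\beta/2$. For each separable $S$, the law of $\A_1(S)$ is that of $\A_0(S)$ conditioned on fitting, an event of probability at least $1/2$. Hence $\A_1$ has error above $\alpha$ with probability at most $\beta$.
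\end{proof}

\end{document}
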